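\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp Rates for the Scaling Path of 2-Layer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The scaling path of Neumayer, Chizat, and Unser consists of the infinite-width 2-layer networks that fit given data while staying Wasserstein-close to an initialization of scale $\alpha$.
It is known to be continuous and to connect the rich regime with the kernel regime.
We identify the rich solution that the path selects as $\alpha\to0$ and show that, for initializations with a bounded angular density, the whole path is Lipschitz-continuous in $\log\alpha$.
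For ReLU networks with the usual losses and any dataset, the path approaches the set of rich solutions at rate $\alpha^{2/3}$ and the selected solution at rate $\alpha^{1/5}$.
Under the hypotheses that ensure the kernel limit, it approaches that limit at rate $\alpha^{-2}$.
These estimates hold in a weighted uniform norm on the entire input space.
Examples with at most five samples show that none of the three exponents can be improved.
\end{abstract}

\section{Introduction}

A wide neural network (NN) can fit finitely many samples in many ways, and the size of its initial weights strongly influences which fit is found.
Large initializations lead to kernel methods \cite{JGH,COB}, whereas small ones often favor sparse predictors.
This transition is best understood for diagonal linear NNs.
There, the implicit regularizer is known at every scale \cite{Woodworth}, the minimizer selected at small scales has been identified \cite{WAH}, and matching upper and lower error bounds are available \cite{MS}.
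We address the corresponding questions in a static model for nonlinear NNs.

\paragraph{Scaling Path}
Let $(x_k,y_k)\in\R^d\times\R$, $k=1,\dots,n$, be samples, and let $\phi(w,x)$ be a neuron that is 2-homogeneous in its parameter $w\in\R^p$.
The main example is the ReLU neuron $\phi(w,x)=a\,(b\cdot x)_+$ with $w=(a,b)\in\R\times\R^d$.
Given an initialization $\mu_0\in\mathcal P_2(\R^p)$, a convex loss $L$, and $\lambda>0$, Neumayer, Chizat, and Unser \cite{NCU} introduced the problem
\begin{equation}\label{eq:path}
\min_{\mu\in\mathcal P_2(\R^p)}\ \sum_{k=1}^nL\Bigl(\int\phi(w,x_k)\dx\mu(w),y_k\Bigr)+\lambda(1+\alpha^2)\,W_2^2(\mu,{S_\alpha}_\#\mu_0),
\end{equation}
where $S_\alpha(w)=\alpha w$.
The optimal NNs $f_\alpha^*=\int\phi(w,\cdot)\dx\mu^*_\alpha(w)$ form the \emph{scaling path}.
For absolutely continuous $\mu_0$, their main result \cite[Thm.~3.7]{NCU} states that $\alpha\mapsto f_\alpha^*$ is continuous on $[0,\infty)$ for locally uniform convergence and that it tends pointwise to the neural-tangent-kernel solution $f^*_\infty$ as $\alpha\to\infty$.
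The proof uses $\Gamma$-convergence and gives no modulus of continuity.
We are not aware of any later quantitative version.

We work with a weighted uniform norm $\|\cdot\|_\Lambda$, which for the ReLU is $\|f\|_\Lambda=\sup_{x\neq0}|f(x)|/|x|$.
If, in the setting of \cite{NCU}, the angular part of $\mu_0$ has a bounded density, as it does for a Gaussian, then we prove that
\[
\|f_\alpha^*-f_\beta^*\|_\Lambda\le C\,|\log\alpha-\log\beta|\qquad\text{for all }\alpha,\beta\in(0,\infty).
\]
On bounded ranges of scales, $C$ depends on the data and the loss only through the optimal value at $\alpha=0$.

\paragraph{Rates at the Limits of the Path}
For $\alpha=0$, Problem \eqref{eq:path} is weight decay at infinite width \cite{Bach}, also called the rich regime.
Its set of optimal NNs $\mathcal F_0$ need not be a singleton.
In that case, $\Gamma$-convergence only shows that the accumulation points of the path lie in $\mathcal F_0$.
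We show that the path has a limit $f_0^*$, namely, the rich solution whose parameters are most correlated with the initialization.
For the ReLU, we then prove that
\[
\dist_\Lambda(f_\alpha^*,\mathcal F_0)\le C\alpha^{2/3},\qquad
\|f_\alpha^*-f_0^*\|_\Lambda\le C\alpha^{1/5},\qquad
\|f_\alpha^*-f_\infty^*\|_\Lambda\le C\alpha^{-2}
\]
near the respective endpoints.
The first two bounds need no assumption on the data, and all three exponents are optimal.
For interpolation of almost every label vector, the first bound improves to $C\alpha$.

The fractional exponents come from initial neurons that the rich solution sends to zero.
Using them to build a new feature of weight $\tau$ saves an amount of order $\alpha\sqrt\tau$ in transport, while the required adjustment of the other neurons may cost only $\tau^2$.
These terms balance at $\tau\approx\alpha^{2/3}$.
The exponent $1/5$ appears when this saving is available near some rich solutions but not near the selected one.

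\paragraph{Outline}
In Section~\ref{sec:setting}, we express the regularizer through a correlation functional and show that this functional is strongly concave.
Section~\ref{sec:path} contains the analysis of the path and ends with our main result, Theorem~\ref{thm:main}.
In Section~\ref{sec:examples}, we show that its exponents are attained.
Section~\ref{sec:conclusions} lists what remains open.

\section{Infinite-Width Neural Networks and Optimal Transport}\label{sec:setting}

Let $p\ge2$, let $\S$ be the unit sphere of $\R^p$, and let $|\nu|$ denote the mass of a finite positive measure $\nu\in\mathcal M^+(\S)$.
Homogeneity always refers to positive factors.
For every $x$, we assume that $\phi(\cdot,x)$ is
\begin{itemize}
\item 2-homogeneous, and Lipschitz on the unit ball with constant $\Lambda(x)$;
\item twice continuously differentiable on an open cone of full Lebesgue measure.
\end{itemize}
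These conditions are among those of \cite{NCU}.
We write $\|f\|_\Lambda$ for the smallest $C$ such that $|f|\le C\Lambda$ on $\R^d$.
The ReLU has $\Lambda(x)=|x|$.

For $\mu\in\mathcal P_2(\R^p)$, the measure $\Pi_2\mu\in\mathcal M^+(\S)$ is defined by $\int g\dx\Pi_2\mu=\int g\dx\mu$ for all continuous 2-homogeneous $g$.
The NN with parameters $\mu$ is thus $f[\nu]=\int\phi(\theta,\cdot)\dx\nu(\theta)$, where $\nu=\Pi_2\mu$.
We set $\sigma=\Pi_2\mu_0$, denote the norm of $L^r(\sigma)$ by $\|\cdot\|_r$, and consider two conditions.
\begin{itemize}
\item[(A1)] The measure $\sigma$ is absolutely continuous on $\S$, and $\kappa=\min_{\theta\in\S}\int(v\cdot\theta)_+^2\dx\sigma(v)>0$.
\item[(A2)] The density of $\sigma$ is bounded.
\end{itemize}
Condition (A1) is assumed throughout.
The inequality $\kappa>0$ is equivalent to the support condition under which \cite{NCU} proves uniqueness for $\alpha>0$.
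Nondegenerate Gaussians and the uniform distribution on $\S$ satisfy both conditions.
The letters $c,C$ denote positive constants that may change from line to line and never depend on the scale.
A subscript $\sigma$ indicates dependence on $\sigma$ alone.

\subsection{Correlation with the Initialization}

For $\nu\in\mathcal M^+(\S)$, we define the \emph{correlation}
\[
M(\nu)=\sup\Bigl\{\int v\cdot w\dx\pi(v,w):\ \pi\in\mathcal P_2(\R^p\times\R^p),\ \pi_1=\mu_0,\ \Pi_2\pi_2=\nu\Bigr\},
\]
where $\pi_1,\pi_2$ are the marginals.
Clearly, $M(t\nu)=\sqrt t\,M(\nu)$ and $M(\nu)\le\sqrt{|\sigma||\nu|}$.
Expanding the square gives
\begin{equation}\label{eq:reduction}
\inf\bigl\{W_2^2(\mu,{S_\alpha}_\#\mu_0):\Pi_2\mu=\nu\bigr\}=|\nu|-2\alpha M(\nu)+\alpha^2|\sigma|.
\end{equation}
In \cite{NCU}, this quantity is identified as a squared Hellinger--Kantorovich distance \cite{LMS}.

We extend each map $T\in L^2(\sigma;\R^p)$ 1-homogeneously and set $\nu[T]=\Pi_2(T_\#\mu_0)$.
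Then, $\int g\dx\nu[T]=\int g(T)\dx\sigma$ for 2-homogeneous $g$.
By a \emph{potential}, we mean a convex 2-homogeneous function $\psi\colon\R^p\to[0,\infty)$.
Its conjugate $\psi^*$ is nonnegative and 2-homogeneous.
The definition of $M$ and the Fenchel--Young inequality give
\begin{equation}\label{eq:duality}
\int v\cdot T(v)\dx\sigma\le M(\nu[T])\qquad\text{and}\qquad M(\nu)\le\int\psi\dx\sigma+\int\psi^*\dx\nu.
\end{equation}
Both are equalities if $T=\nabla\psi$ and $\nu=\nu[T]$.
The next lemma is a homogeneous form of Brenier's theorem (see \cite{GGV} for results of this type).
We prove it because we need the gradient bound.

\begin{lemma}[Optimal maps]\label{lem:maps}
For every $\nu\in\mathcal M^+(\S)$, there is a potential $\psi_\nu$ whose gradient $T_\nu$ satisfies $\nu[T_\nu]=\nu$ and
\begin{equation}\label{eq:bounded}
|T_\nu(v)|\le\kappa^{-1}\sqrt{|\sigma||\nu|}\,|v|\qquad\text{for a.e.\ }v\in\R^p.
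\end{equation}
Up to $\sigma$-null sets, $T_\nu$ is the only map with $\nu[T]=\nu$ and $\int v\cdot T\dx\sigma=M(\nu)$.
Moreover, $\nu\mapsto T_\nu$ is continuous from the weak topology to $L^2(\sigma)$.
\end{lemma}
\begin{proof}
For $\nu=0$, take $\psi_\nu=0$.
Next, let $\nu=\sum_{j=1}^Nm_j\delta_{\theta_j}$ with distinct $\theta_j$ and $m_j>0$.
Since $\kappa>0$, the function
\[
r\mapsto\int\max_jr_j(v\cdot\theta_j)_+^2\dx\sigma+\sum_j\frac{m_j}{r_j}
\]
has a minimizer $r\in(0,\infty)^N$.
Let $U_j$ be the set where the maximum is positive and attained at $j$.
These sets overlap only in null sets.
Hence, the function is differentiable, and the first-order condition reads $\int_{U_j}r_j^2(v\cdot\theta_j)^2\dx\sigma=m_j$.
This says that $\nu[\nabla\psi]=\nu$ for $\psi(v)=\frac12\max_jr_j(v\cdot\theta_j)_+^2$.
The bound \eqref{eq:bounded} follows from
\[
\kappa\max_jr_j\le2\int\psi\dx\sigma=\int v\cdot\nabla\psi\dx\sigma\le\sqrt{|\sigma||\nu|}.
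\]
A general $\nu$ is a weak limit of such measures.
By \eqref{eq:bounded}, a subsequence of their potentials converges locally uniformly to a potential $\psi_\nu$.
By convexity, the gradients converge almost everywhere, and dominated convergence gives $\nu[\nabla\psi_\nu]=\nu$.
Any optimal map yields equality in the Fenchel--Young inequality for $\psi_\nu$, so it equals $\nabla\psi_\nu$ $\sigma$-a.e.
The same compactness argument, together with this uniqueness, proves the continuity.
\end{proof}

In particular, $M$ is weakly continuous and the infimum in \eqref{eq:reduction} is attained.

\subsection{Properties of the Correlation}

We compare measures through the distance $\mathsf d(\nu,\nu')=\|T_\nu-T_{\nu'}\|_1$.

\begin{lemma}[Comparison estimates]\label{lem:compare}
Let $\nu,\nu'\in\mathcal M^+(\S)$.
\begin{itemize}
\item[i)] It holds that $M(\nu)\le M(\nu+\nu')\le M(\nu)+M(\nu')$.
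\item[ii)] If $\varpi$ is a coupling of $\nu$ and $\nu'$, then $M(\nu)\le M(\nu')+\bigl(|\sigma|\int|\theta-\theta'|^2\dx\varpi\bigr)^{1/2}$.
\item[iii)] If $\nu=\sum_jm_j\delta_{\theta_j}$ and $\nu'=\sum_jm_j'\delta_{\theta_j}$, then $|M(\nu)-M(\nu')|\le C_\sigma\sum_j\bigl|\sqrt{m_j}-\sqrt{m'_j}\bigr|$.
\item[iv)] It holds that $|M(\nu)-M(\nu')|\le\mathsf d(\nu,\nu')$.
If $|\nu|,|\nu'|\le B^2$ and $g$ is 2-homogeneous and 1-Lipschitz on the unit ball, then $|\int g\dx(\nu-\nu')|\le C_\sigma B\,\mathsf d(\nu,\nu')$.
\end{itemize}
\end{lemma}
\begin{proof}
i) Use \eqref{eq:duality} with $\psi_{\nu+\nu'}$ for the first inequality.
For the second, use $\psi_\nu+\psi_{\nu'}$, whose conjugate is at most $\min(\psi_\nu^*,\psi_{\nu'}^*)$.

ii) In an optimal plan for $\nu$, replace $w$ by $|w|\theta'$, where $\theta'$ is drawn from $\varpi$ given $\theta=w/|w|$.
The new plan is admissible for $\nu'$, and the Cauchy--Schwarz inequality bounds the change.

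iii) Multiply $T_\nu$ by $\min(1,(m_j'/m_j)^{1/2})$ wherever it points in the direction $\theta_j$.
The new map generates a measure below $\nu'$.
Conclude by i), the Cauchy--Schwarz inequality, and symmetry.

iv) Both claims follow from Lemma~\ref{lem:maps}, since $|g(w)-g(w')|\le\max(|w|,|w'|)\,|w-w'|$.
\end{proof}

\begin{proposition}[Strong concavity]\label{prop:concave}
The correlation is strictly concave.
Under (A2), all $\nu,\nu'$ of mass at most $B^2$ satisfy
\begin{equation}\label{eq:concave}
M\Bigl(\frac{\nu+\nu'}2\Bigr)-\frac{M(\nu)+M(\nu')}2\ge\frac{c_\sigma}B\,\mathsf d(\nu,\nu')^2.
\end{equation}
\end{proposition}
\begin{proof}
By scaling, we may take $B=1$.
Let $\psi$ be the potential of the midpoint and put
\[
G_T(v)=\psi(v)+\psi^*(T(v))-v\cdot T(v)\ge0.
\]
By the equality case of \eqref{eq:duality}, the left-hand side of \eqref{eq:concave} is the average of $\int G_T\dx\sigma$ over $T\in\{T_\nu,T_{\nu'}\}$.
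If it vanishes, then $T_\nu=\nabla\psi=T_{\nu'}$ $\sigma$-a.e., so that $\nu=\nu'$.
As $M$ is continuous, it is strictly concave.

Now, let $T$ be either map and let $0<t\le1$.
For $|h|\le t$, the definition of $\psi^*$ gives
\[
G_T(v)\ge h\cdot\bigl(T(v)-\nabla\psi(v)\bigr)-\bigl[\psi(v+h)-\psi(v)-h\cdot\nabla\psi(v)\bigr].
\]
The bracket is convex and nonnegative in $h$, and $h$ lies in the convex hull of the points $\pm t\sqrt p\,e_i$.
Hence, the bracket is at most the sum of its values at these points, which is
\[
H_t(v)=\sum_{i=1}^p\bigl(\psi(v+t\sqrt p\,e_i)+\psi(v-t\sqrt p\,e_i)-2\psi(v)\bigr)\ge0.
\]
Optimizing over $h$, we get $G_T\ge t\,|T-\nabla\psi|-H_t$.
Let $\varrho$ be the density of $\sigma$ with respect to the uniform probability on $\S$, and let $\mathsf g$ be the Gaussian density with covariance $\Id/p$.
We integrate against $\varrho(v/|v|)\mathsf g(v)\dx v$ and use homogeneity to obtain
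\[
\int G_T\dx\sigma\ge c_\sigma t\,\|T-\nabla\psi\|_1-\sup\varrho\int_{\R^p}H_t\,\mathsf g\dx v\ge c_\sigma t\,\|T-\nabla\psi\|_1-C_\sigma t^2.
\]
In the last step, we moved the second differences onto $\mathsf g$ and used $0\le\psi(v)\le C_\sigma|v|^2$.
Since $\|T-\nabla\psi\|_1\le C_\sigma$, we may take for $t$ a small multiple of this norm.
This gives $\int G_T\dx\sigma\ge c_\sigma\|T-\nabla\psi\|_1^2$, and the triangle inequality yields \eqref{eq:concave}.
\end{proof}

We use \eqref{eq:concave} in the following form.
Suppose that $F+tM$ is convex for some $t>0$ and that $\nu$ minimizes $F$.
Comparing $\nu$ with the midpoint gives
\begin{equation}\label{eq:growth}
F(\nu')-F(\nu)\ge c_\sigma\,\frac tB\,\mathsf d(\nu,\nu')^2\qquad\text{if }|\nu|,|\nu'|\le B^2.
\end{equation}

\begin{remark}
The mechanism behind Proposition~\ref{prop:concave} comes from the stability theory of balanced optimal transport.
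See \cite{Carlier} for remainders in the Fenchel--Young inequality, \cite{CDM} for the integrated regularity of convex functions, and \cite{Merigot,Ford,WW} for recent stability and coercivity estimates built on such tools.
We have only adapted it to the homogeneous setting.
\end{remark}

\section{Rates Between the Rich and Kernel Regimes}\label{sec:path}

Let $\Phi(w)=(\phi(w,x_k))_{k=1}^n$, $\Phi\nu=\int\Phi\dx\nu$, and $\mathcal L(z)=\lambda^{-1}\sum_kL(z_k,y_k)$.
We assume that $\mathcal L\colon\R^n\to[0,\infty]$ is convex, lower-semicontinuous, and finite at some $\Phi\nu$.
By \eqref{eq:reduction}, Problem \eqref{eq:path} is equivalent to the minimization of
\[
J_\alpha(\nu)=\mathcal L(\Phi\nu)+(1+\alpha^2)|\nu|-t_\alpha M(\nu),\qquad t_\alpha=2\alpha(1+\alpha^2).
\]
This functional has weakly compact sublevel sets.
For $\alpha>0$, it is strictly convex, so it has a unique minimizer $\nu_\alpha$.
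For $\alpha=0$, let $V=\min J_0$ and let $\mathcal S$ be the compact convex set of minimizers, so that $\mathcal F_0=\{f[\nu]:\nu\in\mathcal S\}$.
We define
\begin{equation}\label{eq:selection}
\nu_0=\operatorname*{arg\,max}_{\nu\in\mathcal S}M(\nu),
\end{equation}
which is unique by strict concavity, and we set $f_\alpha^*=f[\nu_\alpha]$ for all $\alpha\ge0$.
The selection of $\nu_0$ below follows the usual argument for vanishing penalties \cite{Attouch}.

\begin{proposition}\label{prop:finite}
The map $\alpha\mapsto\nu_\alpha$ is continuous on $[0,\infty)$ with respect to $\mathsf d$.
Under (A2),
\[
\|f_\alpha^*-f_\beta^*\|_\Lambda\le C_\sigma\bigl(1+\sqrt V+\beta\bigr)^3\log(\beta/\alpha),\qquad0<\alpha\le\beta.
\]
\end{proposition}
\begin{proof}
From $J_\alpha(\nu_\alpha)\le J_\alpha(\nu_0)$, we get $(\sqrt{|\nu_\alpha|}-\alpha\sqrt{|\sigma|})^2\le V+\alpha^2|\sigma|$ and
\begin{equation}\label{eq:basic}
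0\le J_0(\nu_\alpha)-V\le t_\alpha\bigl(M(\nu_\alpha)-M(\nu_0)\bigr)+\alpha^2V.
\end{equation}
Thus, the masses are locally bounded in $\alpha$.
By \eqref{eq:basic}, every accumulation point $\nu$ for $\alpha\to0$ lies in $\mathcal S$ and satisfies $M(\nu)\ge M(\nu_0)$, so that $\nu=\nu_0$.
For $\beta\to\alpha>0$, the regularizers converge uniformly on sets of bounded mass.
Hence, every accumulation point of $\nu_\beta$ minimizes $J_\alpha$ and equals $\nu_\alpha$.
Lemma~\ref{lem:maps} turns weak continuity into continuity for $\mathsf d$.

For the estimate, let $B=\sqrt V+2\beta\sqrt{|\sigma|}$ and $\Delta=\mathsf d(\nu_\alpha,\nu_\beta)$.
We combine \eqref{eq:growth} for $J_\beta$ with $J_\alpha(\nu_\alpha)\le J_\alpha(\nu_\beta)$ and Lemma~\ref{lem:compare}iv) to get
\begin{align*}
c_\sigma\frac{t_\beta}B\Delta^2&\le(\beta^2-\alpha^2)\bigl(|\nu_\alpha|-|\nu_\beta|\bigr)-(t_\beta-t_\alpha)\bigl(M(\nu_\alpha)-M(\nu_\beta)\bigr)\\
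&\le C_\sigma(1+B)\,t_\beta\,\frac{\beta-\alpha}\beta\,\Delta.
\end{align*}
Therefore, $\Delta\le C_\sigma B(1+B)\log(\beta/\alpha)$, and Lemma~\ref{lem:compare}iv) concludes the proof.
\end{proof}

\paragraph{Rich Regime}
Until we turn to the kernel regime, $\phi$ is the ReLU neuron, (A2) holds, $\alpha\le1$, and the loss is of one of two types.
\begin{itemize}
\item[(P)] $\mathcal L$ has a polyhedral epigraph (interpolation or margin constraints, hinge loss).
\item[(S)] $\mathcal L\in C^2(\R^n)$ has a positive definite Hessian (square, logistic, or exponential loss).
\end{itemize}
We repeatedly use Hoffman's bound \cite{Hoffman}: for every matrix $H$, there is a constant $C$ such that $\dist(u,\{u':Hu'\le h\})\le C|(Hu-h)_+|$ for all $u$ and all $h$ for which the set is nonempty.

The cone $E=\{\Phi\nu:\nu\in\mathcal M^+(\S)\}$ is a subspace because the sign of $a$ can be flipped.
The function $\mathcal N(z)=\inf\{|\nu|:\Phi\nu=z\}$ is a norm on $E$, and $z_0=\Phi\nu_0$ minimizes $\mathcal L+\mathcal N$.
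Since $\mathcal L$ is polyhedral or finite and the domain of $\mathcal N$ is a subspace, the sum rule $\partial(\mathcal L+\mathcal N)=\partial\mathcal L+\partial\mathcal N$ holds \cite[Thm.~23.8]{Rockafellar}.
We fix $\eta\in\partial\mathcal N(z_0)$ with $-\eta\in\partial\mathcal L(z_0)$.
Then, $\eta\cdot z_0=|\nu_0|$, the functions
\[
q(\theta)=1-\eta\cdot\Phi(\theta)\quad\text{on }\S,\qquad\mathcal B(z)=\mathcal L(z)-\mathcal L(z_0)+\eta\cdot(z-z_0)\quad\text{on }\R^n
\]
are nonnegative, and
\begin{equation}\label{eq:excess}
J_0(\nu)-V=\mathcal B(\Phi\nu)+\int q\dx\nu.
\end{equation}
The set $Y=\{\mathcal B=0\}$ is a polyhedron.
In case (P), Hoffman's bound gives $\dist(z,Y)\le C\mathcal B(z)$.
In case (S), we have $Y=\{z_0\}$ and $|z-z_0|^2\le C\mathcal B(z)$ on bounded sets.

Next, we decompose $\S$ by activation patterns, as in \cite{PE}.
A \emph{cell} $\ell$ is given by signs $s,\varsigma_1,\dots,\varsigma_n\in\{\pm1\}$.
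It consists of the points $\theta=(a,b)\in\S$ with $sa\ge0$ and $b\in\mathcal C_\ell=\{b:\varsigma_k\,b\cdot x_k\ge0\text{ for all }k\}$.
Put $\mathbf u(\theta)=2|a|b$, so that $|\mathbf u|\le1$, with equality exactly if $|a|=|b|$.
On the cell, we have $\Phi=A_\ell\mathbf u$ for a matrix $A_\ell$, and $q=1-\xi_\ell\cdot\mathbf u$ with $\xi_\ell=A_\ell^T\eta$.

\begin{lemma}[Quadratic growth]\label{lem:cells}
Every zero of $q$ has the form $\bar\theta=(s,\bar u)/\sqrt2$ with $s=\pm1$ and $|\bar u|=1$.
If the cell $\ell$ contains $\bar\theta$, then $(\bar u-\xi_\ell)\cdot u\ge0$ for all $u\in\mathcal C_\ell$, and $q(\theta)\ge|\theta-\bar\theta|^2/4$ on the cell.
\end{lemma}
\begin{proof}
Since $q\ge0$, we have $\xi_\ell\cdot u\le|u|$ on $\mathcal C_\ell$.
A zero must therefore satisfy $|\mathbf u|=1$, and $\bar u$ minimizes $|u|-\xi_\ell\cdot u$ on the cone $\mathcal C_\ell$.
Differentiation along $\bar u+tu$ gives the first inequality.
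Together with the inequality of arithmetic and geometric means, it implies that
\[
q(\theta)\ge1-2|a|\,b\cdot\bar u\ge1-(\theta\cdot\bar\theta)_+^2\ge|\theta-\bar\theta|^2/4.\qedhere
\]
\end{proof}

Hence, $q$ has finitely many zeros $\theta_j=(s_j,u_j)/\sqrt2$, $j=1,\dots,N$, at most one per cell.
We identify $m\in\R^N$ with $\sum_jm_j\delta_{\theta_j}$ and write $|m|$ for its $\ell^1$-norm.
By \eqref{eq:excess}, $\mathcal S=\{m\ge0:\Phi m\in Y\}$ is a polytope.
This structure is known \cite{MP}, and our next lemma is related to error bounds for the group lasso \cite{ZS}.

Fix a Borel partition $(E_\ell)$ of $\S$ with $E_\ell$ contained in the cell $\ell$.
We write $\ell\sim j$ if that cell contains $\theta_j$.
In this case, we decompose
\[
\int_{E_\ell}\mathbf u\dx\nu_\alpha=\rho_\ell u_j+\zeta_\ell,\qquad\zeta_\ell\perp u_j.
\]
The vector $\zeta_\ell$ records how the neurons in $E_\ell$ are tilted away from $\theta_j$.
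Since the integral lies in $\mathcal C_\ell$, the tilt belongs to the polyhedral cone
\[
F_\ell=\{\zeta\perp u_j:\ \varsigma_k\,\zeta\cdot x_k\ge0\text{ whenever }u_j\cdot x_k=0\}.
\]
Finally, we set
\[
m_j=\sum_{\ell\sim j}\nu_\alpha(E_\ell),\qquad Z_j=\sum_{\ell\sim j}|\zeta_\ell|,\qquad\epsilon=J_0(\nu_\alpha)-V.
\]
Sums over $\ell$ run over the cells that contain a zero, and $0/0=0$.

\begin{lemma}[Reduction to atoms]\label{lem:atoms}
It holds that
\begin{gather}
M(\nu_\alpha)\le M(m)+C\sqrt\epsilon,\qquad\|f_\alpha^*-f[m]\|_\Lambda\le C\sqrt\epsilon,\qquad\dist(m,\mathcal S)\le C\sqrt\epsilon,\label{eq:atoms}\\
\Bigl|\Phi\nu_\alpha-\Phi m-\sum_\ell A_\ell\zeta_\ell\Bigr|\le C\epsilon,\qquad\sum_j\frac{Z_j^2}{2m_j}+\sum_\ell|\xi_\ell\cdot\zeta_\ell|\le\int q\dx\nu_\alpha\le\epsilon.\label{eq:tilts}
\end{gather}
\end{lemma}
\begin{proof}
On cells without a zero, $q\ge c$, so these cells carry mass at most $C\epsilon$.
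For the others, Lemma~\ref{lem:cells} gives
\begin{equation}\label{eq:concentration}
\sum_j\sum_{\ell\sim j}\int_{E_\ell}|\theta-\theta_j|^2\dx\nu_\alpha\le4\epsilon.
\end{equation}
The first two bounds in \eqref{eq:atoms} follow from Lemma~\ref{lem:compare}i),\,ii) and the Cauchy--Schwarz inequality.
As $\mathcal B(\Phi\nu_\alpha)\le\epsilon$, we also get $\dist(\Phi m,Y)\le C\sqrt\epsilon$, and Hoffman's bound yields the third.

For $\ell\sim j$, we have $\xi_\ell\cdot u_j=1$ and thus
\[
\int_{E_\ell}q\dx\nu_\alpha=\bigl(\nu_\alpha(E_\ell)-\rho_\ell\bigr)-\xi_\ell\cdot\zeta_\ell.
\]
The first term is at least $|\zeta_\ell|^2/(2\nu_\alpha(E_\ell))$ because $\rho_\ell^2+|\zeta_\ell|^2\le\nu_\alpha(E_\ell)^2$.
Further, $-\xi_\ell\cdot\zeta_\ell=(u_j-\xi_\ell)\cdot(\rho_\ell u_j+\zeta_\ell)\ge0$ by Lemma~\ref{lem:cells}.
In particular, $0\le\nu_\alpha(E_\ell)-\rho_\ell\le\epsilon$, which proves the first bound in \eqref{eq:tilts}.
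The second follows by summation and the Cauchy--Schwarz inequality.
\end{proof}

\begin{proposition}\label{prop:set}
We have $\epsilon\le C\alpha^{4/3}$ and $\dist_\Lambda(f_\alpha^*,\mathcal F_0)\le C\alpha^{2/3}$.
If some element of $\mathcal S$ has only positive entries, then $\dist_\Lambda(f_\alpha^*,\mathcal F_0)\le C\alpha$.
For the interpolation constraint $\Phi\nu=y$, this is the case for almost every $y\in E$.
\end{proposition}
\begin{proof}
Choose $\bar m\in\mathcal S$ with $|m-\bar m|\le C\sqrt\epsilon$, so that $\|f_\alpha^*-f[\bar m]\|_\Lambda\le C\sqrt\epsilon$.
By \eqref{eq:atoms}, Lemma~\ref{lem:compare}iii), and \eqref{eq:selection}, we have $M(\nu_\alpha)\le M(\nu_0)+C\epsilon^{1/4}$.
Now, \eqref{eq:basic} gives $\epsilon\le C\alpha\epsilon^{1/4}+C\alpha^2$, whence $\epsilon\le C\alpha^{4/3}$.

If $m^\circ\in\mathcal S$ has positive entries, then $m\le\bar m+tm^\circ$ for $t=C\sqrt\epsilon$.
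Since $(\bar m+tm^\circ)/(1+t)\in\mathcal S$, we get $M(m)\le\sqrt{1+t}\,M(\nu_0)$.
This time, \eqref{eq:basic} gives $\epsilon\le C\alpha\sqrt\epsilon+C\alpha^2$, whence $\epsilon\le C\alpha^2$.

For interpolation, we may take $\eta\in E$.
The set $\{\eta'\in E:\eta'\cdot\Phi\le1\text{ on }\S\}$ has the strictly feasible point $0$.
Its normal cone at $\eta$ is therefore generated by the $\Phi(\theta_j)$, and it contains $y$.
The relative boundaries of all normal cones of a convex set form a Lebesgue-null set \cite[Thm.~3.3]{DL}.
Any $y$ outside of this set lies in the relative interior of its cone, so it is a combination of all $\Phi(\theta_j)$ with positive coefficients.
\end{proof}

To control the position of $m$ along $\mathcal S$, we transfer the perturbation in $\nu_\alpha$ from a nearby rich solution to the selected one.
The next lemma shows that little correlation is lost by doing so.
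Let $m^0$ be the vector of $\nu_0$ and let $I=\{j:m_j^0>0\}$.

\begin{lemma}[Transfer of perturbations]\label{lem:transfer}
Let $\bar m\ge0$ be sufficiently close to $m^0$, and let $e\in\R^N$ be sufficiently small with $e_j\ge0$ for $j\notin I$.
Then,
\[
M(\bar m+e)-M(\bar m)\le M(m^0+e)-M(m^0)+C|e|^{3/5}.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:compare}iii), setting $e_j=0$ for $j\in I$ changes both differences by at most $C|e|$.
We therefore assume that $e\neq0$ vanishes on $I$.
Let $\chi(v)=\max_{j\in I}(v\cdot\theta_j)_+$, with $\chi=0$ if $I$ is empty, and let $\psi=\psi_{\bar m}$.
For $j\in I$, the equality case of \eqref{eq:duality} gives $\psi^*(\theta_j)\le M(\bar m)/\bar m_j\le C$.
Hence, $\psi(v)\ge r\,v\cdot\theta_j-Cr^2$ for all $r\ge0$, which implies that $\psi\ge c\chi^2$.

Let $T=T_{\bar m+e}$.
Put $\omega(v)=e_j/(\bar m_j+e_j)$ if $T(v)$ is a positive multiple of $\theta_j$, and $\omega(v)=0$ if $T(v)=0$.
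Then, $0\le\omega\le1$ and $\int\omega|T|^2\dx\sigma=|e|$.
The Fenchel--Young inequality gives $\int(1-\omega)\,v\cdot T\dx\sigma\le M(\bar m)-\int\omega\psi\dx\sigma$, so that
\[
M(\bar m+e)-M(\bar m)\le\int\omega\,(v\cdot T-c\chi^2)\dx\sigma.
\]
We split this integral according to the size of $\chi$, with the threshold $t=|e|^{1/5}$.
On $\{\chi>t\}$, we have $|T|-ct^2\le|T|^2/(4ct^2)$, so this part is at most $C|e|/t^2=C|e|^{3/5}$.
The set $\{0<\chi\le t\}$ lies in finitely many slabs of width $t$ and has measure at most $Ct$ by (A2).
By the Cauchy--Schwarz inequality, it contributes at most $C\sqrt{t|e|}=C|e|^{3/5}$.

On $\{\chi=0\}$, we have $2\psi_{m^0}(v)=v\cdot T_{m^0}(v)\le0$ for $\sigma$-a.e.\ $v$.
Such points minimize $\psi_{m^0}$, so $T_{m^0}$ vanishes there.
The map $T_{m^0}+\mathbf 1_{\{\chi=0\}}\sqrt\omega\,T$ thus generates a measure below $m^0+e$.
Since $v\cdot T\ge0$ and $\omega\le\sqrt\omega$, the remaining part of the integral is at most $M(m^0+e)-M(m^0)$.
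\end{proof}

\begin{proposition}\label{prop:limit}
It holds that $\|f_\alpha^*-f_0^*\|_\Lambda\le C\alpha^{1/5}$.
\end{proposition}
\begin{proof}
We may assume that $\alpha>0$ is small.
Set
\[
\delta=\alpha^{4/3},\qquad D=|m-m^0|+\delta,\qquad\tau=\sum_{j\notin I}Z_j,\qquad r=\tau+\delta.
\]
We know that $\epsilon\le C\delta$, and $D\to0$ by Proposition~\ref{prop:finite} and \eqref{eq:concentration}.
In view of \eqref{eq:atoms}, it suffices to prove that $D\le C\alpha^{1/5}$.
Since $\sum_{j\notin I}m_j\le D$, the bound \eqref{eq:tilts} implies that
\begin{equation}\label{eq:lowercost}
\frac{\tau^2}{2D}+\sum_{j\in I}\frac{Z_j^2}{2m_j}\le\int q\dx\nu_\alpha\le C\delta.
\end{equation}
In particular, $Z_j\le C\sqrt\delta$ and $r\le C\sqrt{D\delta}$.

First, we remove the tilts of the atoms outside of $I$.
Consider pairs $(m',\zeta')$ in which $\zeta'$ has one component for each $\ell\sim j\in I$, and let $z(m',\zeta')=\Phi m'+\sum_\ell A_\ell\zeta_\ell'$.
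Let $\mathcal Q$ be the polyhedron defined by
\[
m'\ge0,\qquad\zeta'_\ell\in F_\ell,\qquad\xi_\ell\cdot\zeta_\ell'=0,\qquad\text{and, in case (P) only, }z(m',\zeta')\in Y.
\]
It does not depend on $\alpha$ and contains $(m^0,0)$.
By \eqref{eq:tilts}, the vector $m$ and the tilts $\zeta_\ell$ with $\ell\sim j\in I$ violate these constraints by at most $Cr$.
Hence, there is $(\tilde m,\tilde\zeta)\in\mathcal Q$ within distance $Cr$ of them.

Second, we move the base point to $m^0$.
Let $\mathcal T$ be the tangent cone of $\mathcal Q$ at $(m^0,0)$.
It is polyhedral, contains $\mathcal Q-(m^0,0)$, and coincides with this set near the origin.
Consider the linear system
\[
\bar m\in\mathcal S,\qquad(\tilde m-\bar m,\tilde\zeta)\in\mathcal T
\]
in the unknown $\bar m$.
Only its right-hand side depends on $\alpha$.
It is solved by $m^0$, and $\tilde m$ violates it by at most $C\sqrt\delta$.
By Hoffman's bound, there is a solution $\bar m$ for which $e=\tilde m-\bar m$ satisfies $|e|\le C\sqrt\delta$.
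With $m'=m^0+e$, we obtain $(m',\tilde\zeta)\in\mathcal Q$.
In particular, $e_j\ge0$ for $j\notin I$.

Third, we turn $(m',\tilde\zeta)$ into a measure $\nu'$.
For each $j\in I$ with $\tilde Z_j=\sum_{\ell\sim j}|\tilde\zeta_\ell|>0$, we replace the atom $m_j'\delta_{\theta_j}$ by atoms of mass $|b_\ell|$ at $(s_j,b_\ell/|b_\ell|)/\sqrt2$, where
\[
b_\ell=\frac{|\tilde\zeta_\ell|}{\tilde Z_j}\,m_j'u_j+\tilde\zeta_\ell,\qquad\ell\sim j,\quad\tilde\zeta_\ell\ne0.
\]
The angle between $b_\ell$ and $u_j$ is at most $C\sqrt\delta$.
Since $\tilde\zeta_\ell\in F_\ell$, it follows that $b_\ell\in\mathcal C_\ell$.
Therefore, $\Phi\nu'=z(m',\tilde\zeta)$, and Lemma~\ref{lem:compare}i),\,ii) gives $M(m')\le M(\nu')+C\sqrt\delta$.
Moreover,
\[
\int q\dx\nu'=\sum_{j\in I}\Bigl(\sqrt{m_j'^2+\tilde Z_j^2}-m_j'\Bigr)\le\sum_{j\in I}\frac{\tilde Z_j^2}{2m_j'}\le\sum_{j\in I}\frac{Z_j^2}{2m_j}+C\delta\sqrt D,
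\]
because $|\tilde Z_j-Z_j|\le Cr$, $|m'-m|\le C\sqrt D$, and $m_j,m_j'\ge c$ on $I$.
In case (P), we have $\mathcal B(\Phi\nu')=0$.
In case (S), we have $\Phi\bar m=\Phi m^0$, so $\Phi\nu'=z(\tilde m,\tilde\zeta)$ lies within $Cr$ of $\Phi\nu_\alpha$.
Both points lie within $C\sqrt\delta$ of $z_0$, where $\nabla\mathcal B$ vanishes.
In either case, $\mathcal B(\Phi\nu')\le\mathcal B(\Phi\nu_\alpha)+C\delta\sqrt D$.
With \eqref{eq:excess} and \eqref{eq:lowercost}, we conclude that
\begin{equation}\label{eq:cost}
J_0(\nu')-J_0(\nu_\alpha)\le C\delta\sqrt D-\frac{\tau^2}{2D}.
\end{equation}

Finally, we compare the correlations.
We apply \eqref{eq:growth} to the restriction of $-M$ to $\mathcal S$, and Lemma~\ref{lem:compare}iv) to test functions that separate the $\theta_j$.
This gives
\[
M(m^0)-M(\bar m)\ge c|\bar m-m^0|^2\ge cD^2-C\delta.
\]
By \eqref{eq:atoms}, Lemma~\ref{lem:compare}iii), and Lemma~\ref{lem:transfer}, it follows that
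\begin{equation}\label{eq:gain}
M(\nu_\alpha)\le M(\bar m+e)+C\sqrt r\le M(\nu')-cD^2+C\sqrt\tau+C\alpha^{2/5}.
\end{equation}
Inserting \eqref{eq:cost} and \eqref{eq:gain} into $J_\alpha(\nu_\alpha)\le J_\alpha(\nu')$, we get
\[
c\alpha D^2\le C\alpha^{7/5}+C\alpha^{4/3}\sqrt D+\Bigl(C\alpha\sqrt\tau-\frac{\tau^2}{2D}\Bigr).
\]
For every $\tau\ge0$, the last bracket is at most $C\alpha^{4/3}D^{1/3}$.
Hence, $D^2\le C\alpha^{2/5}+C(\alpha D)^{1/3}$, which forces $D\le C\alpha^{1/5}$.
\end{proof}

\paragraph{Kernel Regime}
We return to general $\phi$ and $\mathcal L$, and assume (A2) only where stated.
Gradients are taken in $w$.
The neural tangent kernel is $K(x,x')=\int\nabla\phi(v,x)\cdot\nabla\phi(v,x')\dx\sigma(v)$.
As in \cite{NCU}, we require the following.
\begin{itemize}
\item[(A3)] The initial NN $f[\sigma]$ vanishes, and the matrix $\mathbf K=(K(x_k,x_l))_{k,l}$ is invertible.
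\end{itemize}
The kernel solution is $f_\infty^*=\sum_k\gamma_{\infty,k}K(\cdot,x_k)$, where $\gamma_\infty$ minimizes $\mathcal L(\mathbf K\gamma)+\gamma\cdot\mathbf K\gamma$.
Equivalently, $-2\gamma_\infty\in\partial\mathcal L(\mathbf K\gamma_\infty)$.
We write $P_\alpha=T_{\nu_\alpha}/\alpha$ and $z_\alpha=\Phi\nu_\alpha$.
The linearization below is a static counterpart of lazy training \cite{COB}.
Related expansions of Wasserstein projections appear in \cite{LBGN}.

\begin{lemma}[Small displacements]\label{lem:lazy}
Assume (A3).
For all large $\alpha$, there is $\eta_\alpha\in\R^n$ such that
\[
-(1+\alpha^2)\eta_\alpha\in\partial\mathcal L(z_\alpha),\qquad|\eta_\alpha|+\|P_\alpha-\Id\|_\infty\le C\alpha^{-2},\qquad\|f_\alpha^*\|_\Lambda\le C.
\]
Moreover, $\nu_\alpha/\alpha^2$ minimizes $|\nu|-2M(\nu)-\eta_\alpha\cdot\Phi\nu$, and $P_\alpha(v)$ minimizes $w\mapsto|w-v|^2-\eta_\alpha\cdot\Phi(w)$ for $\sigma$-a.e.\ $v$.
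\end{lemma}
\begin{proof}
Consider the convex function
\[
R(z)=\inf\{|\nu|-2M(\nu)+|\sigma|:\Phi\nu=z\}=\inf\{\|P-\Id\|_2^2:\Phi\nu[P]=z\}.
\]
The fields $X_k=\sum_l(\mathbf K^{-1})_{kl}\nabla\phi(\cdot,x_l)$ are bounded on $\S$, and dominated convergence gives $\Phi\nu[\Id\pm tX_k]=\pm te_k+o(t)$.
For small $t$, the convex hull of these $2n$ points contains the ball of radius $t/(2\sqrt n)$, so $R\le Ct^2$ on that ball.
Since its domain is a cone, $R$ is finite everywhere, and $0\le R(z)\le C|z|^2$ on bounded sets.
By convexity, its subgradients at $z$ have norm at most $C|z|$ on bounded sets.

The vector $z_\alpha$ minimizes $\mathcal L(z)+\alpha^2(1+\alpha^2)R(z/\alpha^2)$, and $R(z_\alpha/\alpha^2)=\|P_\alpha-\Id\|_2^2$.
Comparison with a fixed point of finite loss gives $\|P_\alpha-\Id\|_2\le C\alpha^{-2}$.
By (A3),
\begin{equation}\label{eq:centered}
f_\alpha^*(x)=\alpha^2\int\bigl(\phi(P_\alpha(v),x)-\phi(v,x)\bigr)\dx\sigma(v),
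\end{equation}
so that $|z_\alpha|\le C$.
The optimality condition provides $\eta_\alpha\in\partial R(z_\alpha/\alpha^2)$ with the stated inclusion, and $|\eta_\alpha|\le C\alpha^{-2}$.

The subgradient inequality for $R$ shows that $\nu_\alpha/\alpha^2$ is minimal as claimed.
It also shows that $P_\alpha$ minimizes $\int(|P-v|^2-\eta_\alpha\cdot\Phi(P))\dx\sigma$ over $L^2(\sigma;\R^p)$.
Replacing $P_\alpha$ by rational constants on arbitrary Borel sets gives the pointwise statement.
In particular, comparison with $w=v$ shows that $h=|P_\alpha(v)-v|$ satisfies $h^2\le C|\eta_\alpha|(1+h)h$.
Thus, $h\le C\alpha^{-2}$ for large $\alpha$, and \eqref{eq:centered} yields $\|f_\alpha^*\|_\Lambda\le C$.
\end{proof}

\begin{proposition}\label{prop:large}
Under (A2) and (A3), there is $\alpha_0$ such that $\|f_\alpha^*-f_\beta^*\|_\Lambda\le C\log(\beta/\alpha)$ whenever $\alpha_0\le\alpha\le\beta$.
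\end{proposition}
\begin{proof}
By the triangle inequality, we may assume that $\beta\le2\alpha$.
Set
\[
\Delta=\|P_\alpha-P_\beta\|_1,\qquad h=\alpha^{-2}\log(\beta/\alpha),\qquad\hat\eta=\eta_\alpha-\eta_\beta,\qquad\hat z=z_\alpha/\alpha^2-z_\beta/\beta^2.
\]
We apply \eqref{eq:growth} to the minimizers $\nu_\alpha/\alpha^2$ and $\nu_\beta/\beta^2$ from Lemma~\ref{lem:lazy}, whose masses are bounded.
Adding the two inequalities gives $c\Delta^2\le\hat\eta\cdot\hat z$.
Further, $|\hat z|\le C\Delta$ by Lemma~\ref{lem:compare}iv).

Next, we show that $|\hat\eta|\le C\Delta$.
By inner regularity, there is a compact set $U\subset\S$ near which $\Phi$ is $C^2$ and on which the $\nabla\phi(\cdot,x_k)$ are still linearly independent in $L^1(U,\sigma)$.
For large $\alpha$, we have $2(P_\alpha-\Id)=\nabla(\eta_\alpha\cdot\Phi)\circ P_\alpha$ a.e.\ on $U$, and likewise for $\beta$.
Subtraction gives
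\[
|\nabla(\hat\eta\cdot\Phi)|\le3|P_\alpha-P_\beta|+C\alpha^{-2}|\hat\eta|\qquad\text{a.e.\ on }U.
\]
We integrate over $U$ and absorb the last term to obtain the claim.

The monotonicity of $\partial\mathcal L$ yields $((1+\alpha^2)\eta_\alpha-(1+\beta^2)\eta_\beta)\cdot(z_\alpha-z_\beta)\le0$.
After division by $\alpha^2(1+\alpha^2)$, this reads $(\hat\eta+O(h))\cdot(\hat z+O(h))\le0$.
Hence, $c\Delta^2\le Ch(\Delta+h)$ and $\Delta\le Ch$.
We conclude that
\[
\|f_\alpha^*-f_\beta^*\|_\Lambda\le C\alpha^2\Delta+(1-\alpha^2/\beta^2)\|f_\beta^*\|_\Lambda\le C\log(\beta/\alpha).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:kernel}
Under (A3), $f_\alpha^*\to f_\infty^*$ pointwise as $\alpha\to\infty$.
If, in addition, (A2) holds and $\phi$ is the ReLU neuron, then $\|f_\alpha^*-f_\infty^*\|_\Lambda\le C\alpha^{-2}$ for $\alpha\ge1$.
\end{proposition}
\begin{proof}
It suffices to consider large $\alpha$.
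Choose $\rho=C\alpha^{-2}>\|P_\alpha-\Id\|_\infty$.
Let $\omega_x(v)$ be the Lipschitz constant of $w\mapsto\phi(w,x)-\nabla\phi(v,x)\cdot w$ on the ball of radius $\rho$ around $v$.
This definition and the pointwise minimality of $P_\alpha(v)$ give
\begin{align*}
\bigl|\phi(P_\alpha(v),x)-\phi(v,x)-\nabla\phi(v,x)\cdot(P_\alpha(v)-v)\bigr|&\le\rho\,\omega_x(v),\\
\bigl|2(P_\alpha(v)-v)-\nabla(\eta_\alpha\cdot\Phi)(v)\bigr|&\le|\eta_\alpha|\sum_k\omega_{x_k}(v).
\end{align*}
Put $\gamma_\alpha=(1+\alpha^2)\eta_\alpha/2$ and $r_\alpha=\alpha^{-2}+\sum_k\|\omega_{x_k}\|_1$.
From \eqref{eq:centered}, we obtain
\begin{equation}\label{eq:linear}
\Bigl|f_\alpha^*(x)-\sum_k\gamma_{\alpha,k}K(x,x_k)\Bigr|\le C\|\omega_x\|_1+C\Lambda(x)\,r_\alpha
\end{equation}
with $C$ independent of $x$.
In particular, $|z_\alpha-\mathbf K\gamma_\alpha|\le Cr_\alpha$.
The monotonicity of $\partial\mathcal L$ gives $(\gamma_\alpha-\gamma_\infty)\cdot(z_\alpha-\mathbf K\gamma_\infty)\le0$, so that $|\gamma_\alpha-\gamma_\infty|\le Cr_\alpha$.
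Since $|K(x,x_k)|\le C\Lambda(x)$, the bound \eqref{eq:linear} also holds for $|f_\alpha^*(x)-f_\infty^*(x)|$.

By dominated convergence, $\|\omega_x\|_1\to0$ for each $x$, which proves the first claim.
For the ReLU and $x\ne0$, we have $\omega_x\le C|x|$ on the slab $\{(a,b)\in\S:|b\cdot x|\le\rho|x|\}$, and $\omega_x\le\rho|x|$ outside of it.
By (A2), the slab has measure at most $C\rho$, uniformly in $x$.
Hence, $\|\omega_x\|_1\le C|x|\alpha^{-2}$.
\end{proof}

\paragraph{Implications for the Whole Path}
We now collect these estimates.

\begin{theorem}\label{thm:main}
Assume (A1), and let $f_0^*$ be the rich solution selected by \eqref{eq:selection}.
\begin{itemize}
\item[i)] The path $\alpha\mapsto f_\alpha^*$ is continuous on $[0,\infty)$ with respect to $\|\cdot\|_\Lambda$.
Under (A3), it converges pointwise to $f_\infty^*$ as $\alpha\to\infty$.
\item[ii)] Under (A2), all $0<\alpha\le\beta<\infty$ satisfy
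\[
\|f_\alpha^*-f_\beta^*\|_\Lambda\le C_\sigma\bigl(1+\sqrt V+\beta\bigr)^3\log(\beta/\alpha).
\]
If (A3) holds too, then the prefactor can be replaced by a constant independent of $\alpha$ and $\beta$.
\item[iii)] For the ReLU under (A2), any dataset, and a loss of type (P) or (S),
\[
\dist_\Lambda(f_\alpha^*,\mathcal F_0)\le C\alpha^{2/3}\qquad\text{and}\qquad\|f_\alpha^*-f_0^*\|_\Lambda\le C\alpha^{1/5},\qquad\alpha\le1.
\]
For interpolation of almost every $y\in E$, the first bound improves to $C\alpha$.
\item[iv)] For the ReLU under (A2) and (A3), $\|f_\alpha^*-f_\infty^*\|_\Lambda\le C\alpha^{-2}$ for $\alpha\ge1$.
\end{itemize}
None of the exponents $2/3$, $1/5$, and $2$ can be increased, even if the error is measured only at finitely many fixed inputs.
\end{theorem}
\begin{proof}
Part i) follows from Proposition~\ref{prop:finite}, Lemma~\ref{lem:compare}iv), and Proposition~\ref{prop:kernel}.
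The first bound in ii) is Proposition~\ref{prop:finite}.
For the second, split $[\alpha,\beta]$ at $\alpha_0$ and use Proposition~\ref{prop:large} on the upper part.
Part iii) consists of Propositions~\ref{prop:set} and~\ref{prop:limit}, and iv) is Proposition~\ref{prop:kernel}.
The lower bounds are Propositions~\ref{prop:ex1}--\ref{prop:ex3} below.
\end{proof}

\section{Paths That Attain the Rates}\label{sec:examples}

All examples are interpolation problems for the ReLU.
Here, constants may depend on the test point.

\subsection{Small Scales}

In $\R^4$, consider the inputs
\[
x_1=e_1,\quad x_2=-\tfrac12e_1-\tfrac{\sqrt3}2e_2,\quad x_3=e_3,\quad x_4=-\tfrac12e_3-\tfrac{\sqrt3}2e_4,\quad x_5=e_2-2x_4.
\]
Table~\ref{tab:atoms} defines six points $\theta_j=(s_j,u_j)/\sqrt2\in\S$.
Weights $m$ on these points give the NN $f[m](x)=\frac12\sum_js_jm_j(u_j\cdot x)_+$.

\begin{table}[ht]
\centering
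\begin{tabular}{c|cc|ccccc}
$j$&$s_j$&$u_j$&$u_j\cdot x_1$&$u_j\cdot x_2$&$u_j\cdot x_3$&$u_j\cdot x_4$&$u_j\cdot x_5$\\\hline
1&$+1$&$x_1$&$1$&$-1/2$&$0$&$0$&$0$\\
2&$+1$&$x_2$&$-1/2$&$1$&$0$&$0$&$-\sqrt3/2$\\
3&$-1$&$x_3$&$0$&$0$&$1$&$-1/2$&$1$\\
4&$-1$&$x_4$&$0$&$0$&$-1/2$&$1$&$-2$\\
5&$+1$&$x_1+x_2$&$1/2$&$1/2$&$0$&$0$&$-\sqrt3/2$\\
6&$-1$&$x_3+x_4$&$0$&$0$&$1/2$&$1/2$&$-1$
\end{tabular}
\caption{Neurons in the examples.}\label{tab:atoms}
\end{table}

The function $(u\cdot x_1)_++(u\cdot x_2)_+=\max(0,u\cdot u_1,u\cdot u_2,u\cdot u_5)$ is at most $|u|$, and the analogous statement holds for $x_3,x_4$.
For $\eta=(2,2,-2,-2,0)$, we therefore have $q\ge0$, with zeros exactly at $\theta_1,\dots,\theta_6$.
If the sample $x_2$ is deleted, then the zeros are $\theta_1,\theta_3,\theta_4,\theta_6$.
In both cases, we generate the labels by a measure $m^0$ on the zeros.
Every interpolant then satisfies $|\nu|-|m^0|=\int q\dx\nu$.
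Hence, $m^0\in\mathcal S$, and $\eta$ is an admissible choice in Section~\ref{sec:path}, whose notation $m,\epsilon$ we keep.

Among all interpolants, $\nu_\alpha$ maximizes the gain
\[
\Gamma(\nu)=2\alpha\bigl(M(\nu)-M(m^0)\bigr)-\bigl(|\nu|-|m^0|\bigr).
\]
If $u_j\cdot x<0$, then $\phi(\cdot,x)$ vanishes near $\theta_j$ and is bounded by $C|\theta-\theta_j|^2$.
Thus, \eqref{eq:concentration} gives
\begin{equation}\label{eq:local}
|f_\alpha^*(x)-f[m](x)|\le C\epsilon+C\sum_{j:\,u_j\cdot x\ge0}\sqrt{m_j\epsilon}.
\end{equation}
We abbreviate $v_j=v\cdot\theta_j$.
These six linear forms span a space of dimension five and satisfy $v_1+v_2+v_3+v_4=v_5+v_6$.
Hence, $v_1,v_2,v_4,v_5,v_6$ are coordinates on $\R^5$, and the open cone $O=\{v_1,v_2,v_4,v_5,v_6<0<v_3\}$ is nonempty.

\begin{lemma}[Activation of unused neurons]\label{lem:activate}
Assume that $\sigma(O)>0$.
Let $T$ vanish on $O$ and generate $\bar m\in\mathcal S$ with $\bar m_1=h\in(0,1]$ and $\bar m_6=m_6^0>0$.
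Whenever $\tau/h>0$ is sufficiently small,
\[
\Gamma(\nu_\alpha)\ge2\alpha\Bigl(\int v\cdot T\dx\sigma-M(m^0)\Bigr)+c\alpha\sqrt\tau-\frac{\tau^2}{2h}.
\]
\end{lemma}
\begin{proof}
Let $m'=\bar m+\tau(\delta_{\theta_3}+\delta_{\theta_4}-2\delta_{\theta_6})$.
Shrinking $T$ along the ray of $\theta_6$ to the new mass loses correlation at most $C\tau$.
Redefining $T$ as $\sqrt{\tau/\sigma(O)}\,\theta_3$ on $O\cap\S$ gains $c\sqrt\tau$.
By monotonicity, $M(m')\ge\int v\cdot T\dx\sigma+c\sqrt\tau-C\tau$.

By Table~\ref{tab:atoms}, $f[m']$ fits all samples except $x_5$, where it is too small by $\tau/2$.
Let $\nu'$ arise from $m'$ by replacing $h\delta_{\theta_1}$ with the atom of mass $|b|$ at $(1,b/|b|)/\sqrt2$, where $b=he_1+\tau e_2$.
This adds $\tau/2$ at $x_5$ and changes no other sample value, so $\nu'$ interpolates.
Its mass exceeds $|m^0|$ by $|b|-h\le\tau^2/(2h)$.
By Lemma~\ref{lem:compare}i),\,ii), we have $M(\nu')\ge M(m')-C\tau/\sqrt h$.
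For small $\tau/h$, both error terms are absorbed by $c\sqrt\tau$, and the claim follows from $\Gamma(\nu_\alpha)\ge\Gamma(\nu')$.
\end{proof}

\begin{proposition}\label{prop:ex1}
Let $\mu_0$ be the standard Gaussian, and let the inputs $x_1,x_3,x_4,x_5$ be labeled by $m^0=\delta_{\theta_1}+\delta_{\theta_6}$.
Then, the rich solution is unique and, for small $\alpha$,
\[
\max_{x\in\{-x_1-x_3,\,-x_1-x_4\}}|f_\alpha^*(x)-f_0^*(x)|\ge c\alpha^{2/3}.
\]
\end{proposition}
\begin{proof}
The samples $x_5,x_3,x_4,x_1$ successively determine the weights at $\theta_3,\theta_6,\theta_4,\theta_1$, so that $\mathcal S=\{m^0\}$.
As in the proof of Lemma~\ref{lem:transfer}, the map $T_{m^0}$ vanishes where $v_1,v_6\le0$, and hence on $O$.
Lemma~\ref{lem:activate}, with $h=1$ and $\tau$ a small multiple of $\alpha^{2/3}$, gives $\Gamma(\nu_\alpha)\ge c\alpha^{4/3}$.

On the other hand, $|m-m^0|\le C\sqrt\epsilon\le C\alpha^{2/3}$.
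By \eqref{eq:atoms} and Lemma~\ref{lem:compare}iii), we get $\Gamma(\nu_\alpha)\le C\alpha^{5/3}+C\alpha\sqrt{m_3+m_4}$.
Therefore, $m_3+m_4\ge c\alpha^{2/3}$.
At $x=-x_1-x_4$, we have $u_j\cdot x<0$ for $j\in\{1,4,6\}$.
Thus, $f_0^*(x)=0$, and \eqref{eq:local} gives $f_\alpha^*(x)=-m_3/4+O(\alpha)$.
The other test point detects $m_4$ in the same way.
\end{proof}

For the second example, let $\chi=\max(0,v_5,v_6)$, and let $\mu_0$ be the standard Gaussian conditioned on the open cone
\[
\Omega=\{\max(v_1,v_2,v_4)<\chi\}\supset O.
\]
Clearly, (A2) holds.
To check (A1), take a linear form that is nonpositive on $\Omega$.
Its coefficients of $v_5,v_6$ vanish because $\Omega\supset\{v_1,v_2,v_4<0\}$.
So do the other three, because $v_1,v_2,v_4$ can take any values if $v_5$ is large.
Hence, every open half-space meets $\Omega$, and $\kappa>0$.

\begin{proposition}\label{prop:ex2}
For this $\mu_0$, let the inputs $x_1,\dots,x_5$ be labeled by $m^0=\nu[\nabla(\chi^2/2)]$.
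Then, $f_\alpha^*(-x_2)-f_0^*(-x_2)\ge c\alpha^{1/5}$ for small $\alpha$.
\end{proposition}
\begin{proof}
The measure $m^0$ has support $\{\theta_5,\theta_6\}$, and $M(m^0)=\int\chi^2\dx\sigma=|m^0|$.
By Table~\ref{tab:atoms}, $\mathcal S$ consists of the measures $m^h=m^0+h(\delta_{\theta_1}+\delta_{\theta_2}-2\delta_{\theta_5})$ with $0\le h\le m_5^0/2$.
The potential $\psi=\frac12\max(0,v_1,v_2,v_4,v_5,v_6)^2$ equals $\chi^2/2$ on $\Omega$ and satisfies $\psi^*(\theta_j)\le1/2$ for $j\ne3$.
By \eqref{eq:duality} and Lemma~\ref{lem:compare}i), every $m'\ge0$ obeys
\begin{equation}\label{eq:exupper}
M(m')\le\tfrac12|m^0|+\tfrac12|m'|+C\sqrt{m_3'}.
\end{equation}
In particular, $m^0$ maximizes $M$ on $\mathcal S$, so that $\nu_0=m^0$.

We first bound the gain from above.
The constraint $f_\alpha^*(x_5)=0$ and \eqref{eq:local} give $m_3\le C(\epsilon+\sqrt{m_1\epsilon}+\sqrt{m_3\epsilon})$, and hence $m_3\le C(\epsilon+\sqrt{m_1\epsilon})$.
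Since $|m|\le|\nu_\alpha|=|m^0|+\epsilon$, it follows from \eqref{eq:atoms} and \eqref{eq:exupper} that
\begin{equation}\label{eq:exgain}
\Gamma(\nu_\alpha)\le C\alpha\bigl(\sqrt\epsilon+(m_1\epsilon)^{1/4}\bigr)-\epsilon\le C\alpha^2+C\alpha^{4/3}m_1^{1/3}.
\end{equation}

For the lower bound, let $i\in\{1,2\}$ and $0\le t\le1/2$, and consider the wedge
\[
U_i(t)=\{v:\ (1-t)v_5<v_i<v_5,\ \ v_5>0,\ \ v_{3-i},v_4,v_6<0\}\subset\Omega.
\]
Wedges with different $i$ are disjoint.
The integral $\int_{U_i(t)}v_5^2\dx\sigma$ is continuous in $t$, vanishes at $0$, and is at least $ct$.
For small $h$, it therefore equals $h$ at some $t_i\le Ch$.
Let $T$ arise from $\nabla(\chi^2/2)$ by replacing its value $v_5\theta_5$ with $v_5\theta_i$ on $U_i(t_i)$.
This map generates $m^h$, vanishes on $O$, and satisfies
\[
M(m^0)-\int v\cdot T\dx\sigma=\sum_{i=1}^2\int_{U_i(t_i)}v_5(v_5-v_i)\dx\sigma\le Ch^2.
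\]
We apply Lemma~\ref{lem:activate} with $h=r\alpha^{1/5}$ and $\tau=r^2\alpha^{4/5}$ to obtain
\[
\Gamma(\nu_\alpha)\ge(cr-Cr^2-r^3/2)\,\alpha^{7/5}.
\]
For a small fixed $r>0$, the prefactor is positive.
Comparison with \eqref{eq:exgain} then yields $m_1\ge c\alpha^{1/5}$.
Finally, $f_0^*(-x_2)=0$, whereas $f_\alpha^*(-x_2)=m_1/4+O(\alpha^{2/3})$ by \eqref{eq:atoms}.
\end{proof}

\subsection{Large Scales}

The factor $1+\alpha^2$ in \eqref{eq:path} plays no role for interpolation.
The deviation in our last example is caused by neurons that cross the kink of the ReLU.

\begin{proposition}\label{prop:ex3}
Let $\mu_0$ be the standard Gaussian, and let the only sample be $(e_1,1)$.
Then, $f_\infty^*(-e_1)=0$ and $f_\alpha^*(-e_1)\le-c\alpha^{-2}$ for large $\alpha$.
\end{proposition}
\begin{proof}
Condition (A3) holds, and $K(-e_1,e_1)=0$ gives the first claim.
By the proof of Proposition~\ref{prop:kernel}, the multiplier $\eta=\eta_\alpha$ satisfies $\alpha^2\eta\to2/K(e_1,e_1)>0$.
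Recall that $P_\alpha(v)$ minimizes $|w-v|^2-\eta\,\phi(w,e_1)$.
On the open half-space $H=\{(a,b):b_1<0\}$, the second term vanishes, so $P_\alpha(v)\in H$ forces $P_\alpha(v)=v$.
Hence, \eqref{eq:centered} becomes
\[
f_\alpha^*(-e_1)=-\alpha^2\int_{\{v\in H:\,P_\alpha(v)\notin H\}}a\,|b_1|\dx\sigma(a,b).
\]
For $v=(a,b)\in H$, staying at $v$ has cost $0$.
The smallest cost among all points whose first inner weight equals $t\ge0$ is
\[
(1-\eta^2/4)\,t^2+(2|b_1|-\eta a)\,t+b_1^2.
\]
If $a\le0$, then this is positive for all $t\ge0$.
If $\eta a>4|b_1|$, then it is negative at $t=|b_1|$.
The domain of integration thus lies in $\{a>0\}$ and contains $\{0<-b_1<\eta a/4\}$.
Therefore, the integral is at least $c\eta^2\ge c\alpha^{-4}$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have shown that the scaling path is Lipschitz-continuous in the logarithm of the scale, identified its limit at vanishing scale, and determined its worst-case rates at both ends for ReLU NNs.
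The exponents $2/3$ and $2$ are attained for the standard Gaussian.
The exponent $1/5$ is attained for a conditioned Gaussian, and so is optimal among initializations with a bounded angular density.
Whether it can be improved for the standard Gaussian itself remains open.
Our arguments do not cover initializations with a singular angular part, and they do not quantify how the constants at the endpoints depend on the data.

\end{document}
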